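# Shifted Inner Product Similarity and Its Optimal Dimension Overhead: Replacing $K$ Indefinite Dimensions Takes $K^{3/2}$ Definite Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shifted inner product similarity (SIPS) approximates every conditionally positive definite (CPD) similarity when its feature dimension is large enough. We determine how large this dimension must be, compared with the best indefinite or two-tower model of the same similarity. If any $K$-dimensional bilinear model has uniform error $\varepsilon$, then SIPS attains error $12\varepsilon$ in dimension $O(K^{3/2}\log^5K)$, regardless of the domain, the smoothness and the number of nodes. The exponent $3/2$ is optimal, even for cosine similarity. Indefinite inner products can therefore represent a positive definite similarity with polynomially fewer dimensions than any Siamese inner product model. More generally, for $n$ nodes and error $t\varepsilon$ with $t\ge12$, the worst-case dimension of SIPS is $K(1+\min\{\sqrt K,\log n\}/t^2)$, up to powers of $\log K$.

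## 1 INTRODUCTION

Graph embedding assigns a feature vector to each node, and predicts the association between two nodes from their vectors. The most common rule is the inner product similarity (IPS), which approximates exactly the positive definite (PD) similarities (Okuno et al., 2018). Okuno, Kim and Shimodaira (2019) added bias terms and proved that the resulting shifted IPS (SIPS) approximates all conditionally PD (CPD) similarities, including the negative Poincaré distance. For similarities outside this class they introduced the inner product difference similarity (IPDS), which subtracts a second inner product. Kim et al. (2019) developed such indefinite models further.

These theorems suggest that negative directions are needed only for non-CPD data. However, they let the feature dimension tend to infinity, whereas in practice the dimension determines storage and search cost. This leaves a basic question open:

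> If a CPD similarity has an accurate $K$-dimensional model of any bilinear form, how many dimensions does SIPS need for comparable accuracy?

Under the Frobenius norm, a positive semidefinite matrix has a best low-rank approximation that is again positive semidefinite, so definiteness costs nothing. We study the uniform error used in the approximation theorems above. In a Poisson graph model, this is the error that controls the relative accuracy of every link intensity. We show that definiteness then has a polynomial cost, and we find its exponent.

Existing dimension bounds address different comparisons. The rates of Okuno et al. (2019) depend on smoothness and on a latent dimension. Random projection bounds for approximate rank depend on the size of the entries and on the number of nodes (Alon et al., 2013; Budzinskiy, 2024). The sharp forms of the Johnson–Lindenstrauss lemma (Larsen and Nelson, 2017; Alon and Klartag, 2017; Jain, 2026) describe the worst set of $n$ points, rather than two models of one given set. Pseudo-Euclidean dimension reduction has been studied for general dissimilarities (Deng et al., 2025; Muravya et al., 2026).

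Two lines of work are closer. Column selection comes within a factor polynomial in $K$ of the best uniform rank-$K$ error. The factor is $O(\sqrt K)$ with $O(K\log n)$ columns (Woodruff and Yasuda, 2023), and $O(K)$ for a positive semidefinite Nyström approximation of rank $2K-1$ (Ullrich, 2026). Neyshabur et al. (2013) showed that asymmetric binary codes can be much shorter than symmetric ones for neighbor relations. For real features and PD similarities, we know of no earlier polynomial separation between definite and indefinite models. We also know of no earlier bound in terms of $K$ alone with a constant loss in error.

The paper contributes the following.

1. We construct a cosine similarity that IPDS approximates in dimension $K$, while SIPS needs dimension $K^{3/2-o(1)}$. Closing this gap requires $K^{1-o(1)}$ negative directions.
2. We prove that dimension $O(K^{3/2}\log^5K)$ suffices for every CPD similarity.
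3. We determine the trade-off between dimension, error and number of nodes up to powers of $\log K$, and transfer both bounds to neural networks.

## 2 BACKGROUND

Let $\mathcal X$ be a finite set of nodes. Continuous domains are treated in Section 5. A *similarity* is a symmetric function $h:\mathcal X^2\to\mathbb R$. It is *PD* if $\sum_{x,y}\nu_x\nu_yh(x,y)\ge0$ for all $\nu\in\mathbb R^{\mathcal X}$, and *CPD* if this holds whenever $\sum_x\nu_x=0$.

A *two-tower model* of dimension $K$ is a function
$$\langle a(x),b(y)\rangle+\alpha(x)+\beta(y),\qquad a,b:\mathcal X\to\mathbb R^K .$$
An *IPDS model* of dimension $K_++K_-$, with $K_-$ *negative directions*, is a function
$$\langle f_+(x),f_+(y)\rangle-\langle f_-(x),f_-(y)\rangle+u(x)+u(y),\qquad f_\pm:\mathcal X\to\mathbb R^{K_\pm}.$$
SIPS is the case $K_-=0$, and IPS also has $u=0$. Each is a two-tower model of the same dimension. All maps are arbitrary, so our lower bounds apply to networks of any size. The *error* of a model $\hat h$ is $\max_{x,y}|h(x,y)-\hat h(x,y)|$.

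Fix $x_0\in\mathcal X$ and define the centered similarity
$$h^0(x,y)=h(x,y)-h(x,x_0)-h(x_0,y)+h(x_0,x_0).\tag{1}$$
Then $h$ is CPD if and only if $h^0$ is PD (Berg et al., 1984, Chapter 3, Lemma 2.1), and $h-h^0$ has the form $u(x)+u(y)$. Centering turns a model of dimension $K$ into a matrix of rank at most $K$. It multiplies the error by at most 4.

**Definition 2.1.** $D(K,n,t)$ is the least $L$ with the following property. For every $\varepsilon>0$, every CPD similarity on at most $n$ nodes that has a two-tower model of dimension $K$ and error at most $\varepsilon$ also has a SIPS model of dimension $L$ and error at most $t\varepsilon$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

## 3 PD SIMILARITIES

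The lower bound already holds for PD similarities. Section 3.1 gives the example and its small indefinite model. Section 3.2 shows that SIPS cannot match this model.

### 3.1 A Cosine Similarity with a Small Indefinite Model

The nodes are of two kinds. They may be pictured as single words and as documents made of $q$ signed words.

**Example 3.1.** Let $\varepsilon>0$ and let $q$ be an integer with $2\le q\le1/(4\varepsilon^2)$. Let $p$ be the least even integer with $2^p\ge1/\varepsilon$, and put $m=2^{p(p+1)}\ge(2/\varepsilon)^p$. Identify $[q]$ with $q$ distinct elements of the field $\mathbb F_m$. Let $\Omega=[q]\times\mathbb F_m$, and let $(e_\omega)$ be the standard basis of $\mathbb R^\Omega$. For a polynomial $P$ over $\mathbb F_m$ of degree less than $p$ and for $s\in\{\pm1\}^q$, put
$$z_{P,s}=\frac1{\sqrt q}\sum_{a\in[q]}s_a\,e_{a,P(a)} .$$
The node set $\mathcal X(q,\varepsilon)$ consists of all unit vectors $\pm e_\omega$ and $z_{P,s}$. The similarity is $h(x,y)=\langle x,y\rangle$.

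**Proposition 3.1.** Example 3.1 has an IPDS model with error at most $\varepsilon$ and dimension at most $C(p^3/\varepsilon^2+q/\varepsilon)$.

Supplement B.1 gives the proof. Random projections handle the pairs that involve a word, and feature hashing (Weinberger et al., 2009) handles pairs of documents. An indefinite model can use a different compression on each block of the similarity matrix, because ranks add over blocks. In particular, the words alone and the documents alone each have a small IPS model.

### 3.2 Fundamental Limitation of SIPS

A definite model cannot treat the blocks separately.

**Proposition 3.2.** Suppose that Example 3.1 has an IPDS model of dimension $L$, with at most $k$ negative directions and error at most $\eta$. Assume that $\eta\ge\varepsilon$, $\eta\sqrt q\le1/2$ and $\eta\sqrt{k+1}\le1/2000$. Then
$$\max\{L,q\}\ge\frac{c\,q}{p^3\eta^2\sqrt{k+1}} .$$

The proof is in Supplement B.2. It compares two $q\times q$ matrices attached to a random pair of polynomials. The first contains the inner products between the linear parts of the document features. Accuracy on documents makes its nuclear norm small. The second is built from the word features. Accuracy on words, together with definiteness, makes its operator norm small. In low dimension, accuracy on word–document pairs forces the two matrices to have a large inner product, which is incompatible with these norm bounds.

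For $q\approx1/\varepsilon$ and $k=0$, the two propositions give dimensions of about $\varepsilon^{-2}$ and $\varepsilon^{-3}$. The general statement follows.

**Theorem 3.1 (Limitation of SIPS).** Let $K\ge2$, $n\ge K+1$, $t\ge1$ and $k\ge0$. There are $\varepsilon>0$ and a set of at most $n$ unit vectors whose cosine similarity satisfies the following.

1. It has an IPDS model of dimension at most $K$ and error at most $\varepsilon$.
2. Every IPDS model with at most $k$ negative directions and error at most $t\varepsilon$ has dimension at least
$$cK\left(1+\frac{\min\{\sqrt K,\log n\}}{t^2\sqrt{k+1}\,\log^6K}\right).$$

The case $k=0$ is a lower bound for SIPS. The parameters are chosen in Supplement B.3.

The obstruction does not come from the diagonal entries, which graphs without self-loops do not observe. Replace each node by $L+3$ copies, and suppose that an $L$-dimensional model is accurate on distinct nodes only. By Radon's theorem, the vectors $(f_+,f_-,u)$ of the copies of a node contain two disjoint subfamilies with a common convex combination. These common values define a model of the original similarity with the same error on all pairs.

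## 4 CPD SIMILARITIES

We next show that, up to logarithmic factors, no CPD similarity is harder than Example 3.1.

**Theorem 4.1 (Approximation theorem for SIPS).** Let $K\ge2$. Suppose that a CPD similarity on $n$ nodes has a two-tower model of dimension $K$ and error at most $\varepsilon$.

1. For every $t>0$, it has a SIPS model with error at most $t\varepsilon$ and dimension at most $2K+CK\log(2n)/t^2$.
2. For every $t\ge12$, it has a SIPS model with error at most $t\varepsilon$ and dimension at most
$$5K+C\,\frac{K^{3/2}\log^5K}{t^2}.\tag{2}$$

The proof is in Supplement C. We write the centered similarity as a Gram matrix, keep $O(K)$ coordinates exactly, and project the remainder at random. A remainder of radius $r$ and Gaussian width $w$ needs about $r^2w^2/(t\varepsilon)^2$ dimensions. The existence of a small two-tower model lets us choose the kept coordinates so that
$$r^2\le C\varepsilon\sqrt K,\qquad w^2\le C\varepsilon K\log^5K .$$

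The radius bound adapts a known maximal-volume argument and gives part 1. The width bound is the main step, and holds after nearly identical nodes have been merged. Simply counting the merged nodes would give dimension about $K^2$.

## 5 OPTIMAL DIMENSION RATE

Theorems 3.1 and 4.1 together give our main result.

**Theorem 5.1 (Dimension rate for SIPS).** Let $K\ge2$, $n\ge K+1$ and $t\ge12$, and put $\mu=\min\{\sqrt K,\log n\}$. Then
$$cK\Bigl(1+\frac{\mu}{t^2\log^6K}\Bigr)\ \le\ D(K,n,t)\ \le\ K\Bigl(5+\frac{C\mu\log^5K}{t^2}\Bigr).$$

For unrestricted $n$, the theorem can be read in two ways. If the error may grow only by a fixed factor $t\ge12$, the worst-case dimension is $K^{3/2+o(1)}$. If the dimension may grow only to $6K$, the worst-case error grows by a factor $K^{1/4+o(1)}$.

Since (2) does not involve $n$, the result extends to the neural network setting of Okuno et al. (2019).

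**Corollary 5.1 (Neural networks).** Let $K\ge2$ and $t\ge13$.

1. Suppose that a continuous CPD similarity on a cube has a two-tower model of dimension $K$ and uniform error at most $\varepsilon$, where $\varepsilon>0$. Then it has a SIPS model with uniform error at most $t\varepsilon$, whose maps are one-hidden-layer ReLU networks and whose dimension is bounded as in (2).
2. There are $\varepsilon>0$ and a continuous PD similarity on an interval with the following property. An IPDS model of dimension at most $K$, given by ReLU networks, has error at most $\varepsilon$. Every SIPS model with error at most $t\varepsilon$ has dimension at least $cK^{3/2}/(t^2\log^6K)$.

See Supplement D for the proof.

## 6 CONCLUSION

On CPD similarities, SIPS can replace any $K$-dimensional bilinear model with a constant loss in uniform error, using about $K^{3/2}$ dimensions. In the worst case it needs that many. Negative directions can thus save dimensions even when the similarity itself has none.

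The results are asymptotic, and they concern feature dimension rather than network size or training. We have not determined the powers of $\log K$, the smallest error factor that can replace 12, or the exact rate for an intermediate number of negative directions.

---

# Supplementary Material

## A Known results used in the proofs

Let $\gamma$ be a standard Gaussian vector. For a bounded set $T$, put $w(T)=(\mathbb E\sup_{z\in T}\langle\gamma,z\rangle^2)^{1/2}$. If $T$ is finite and has radius $r=\max_{z\in T}|z|$, then $w(T)\le Cr\sqrt{\log(2|T|)}$. We also use the volume bound: a $\delta$-separated subset of a ball of radius $R$ in a $d$-dimensional normed space has at most $(1+2R/\delta)^d$ points.

**(F1) Random projection.** Let $T$ have radius at most $r$, and let $\delta>0$. There is a linear map into dimension at most $1+Cr^2w(T)^2/\delta^2$ that changes each inner product on $T$ by at most $\delta$.

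For $\delta\ge r^2$, take the zero map. Otherwise, Theorem 9.1.1 of Vershynin (2018) gives a matrix $G$ with $L$ rows such that $\bigl||Gz|-|z|\bigr|\le Cw(T)/\sqrt L$ on $(T+T)\cup(T-T)$. Choose $L$ to make this at most $\delta/(5r)$, and polarize.

**(F2) Linearization** (Pisier, 1989, Theorem 2.5, combined with John's theorem). Let $F(\gamma)$ be square integrable with values in a $d$-dimensional normed space. Its linear part $F_1(\gamma)=\sum_i\gamma_i\,\mathbb E[\gamma_iF]$ satisfies
$$(\mathbb E\|F_1\|^2)^{1/2}\le C\log(2d)\,(\mathbb E\|F\|^2)^{1/2}.$$

**(F3) Matrix moment inequality** (Chen et al., 2012, Theorem A.1). For independent positive semidefinite $d\times d$ random matrices $Y_i$ and $s\ge1$,
$$\Bigl(\mathbb E\Bigl\|\sum_iY_i\Bigr\|^s\Bigr)^{1/s}\le2\Bigl\|\sum_i\mathbb EY_i\Bigr\|+C\bigl(s+\log(2d)\bigr)\Bigl(\mathbb E\max_i\|Y_i\|^s\Bigr)^{1/s}.$$

## B Proofs for the lower bound

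### B.1 Proof of Proposition 3.1

For $N\ge2$ and $0<\delta\le1$, there are $N$ unit vectors in dimension at most $C\delta^{-2}\log N$ whose pairwise inner products have modulus at most $\delta$. Normalized random sign vectors have this property by Hoeffding's inequality. We approximate each block of $h$ separately.

*Word–word block.* Take $N=qm$ and $\delta=\varepsilon$. The rank is at most $Cp^2/\varepsilon^2$.

*Word–document block.* Take such vectors $(v_b)_{b\in\mathbb F_m}$ with $\delta=\varepsilon\sqrt q$, and apply the linear map $e_{a,b}\mapsto e_a\otimes v_b$. The images of $e_{a,b}$ and $z_{P,s}$ have inner product $s_a\langle v_b,v_{P(a)}\rangle/\sqrt q$, which is within $\varepsilon$ of the true value. The rank is at most $q\cdot C\delta^{-2}\log m\le Cp^2/\varepsilon^2$. Use the transpose for the opposite block.

*Document–document block.* Put $N_1=\lceil6/\varepsilon\rceil$ and $N_2=\lceil(2p\log_2m+1)/(\varepsilon q)\rceil$. Choose independent uniformly random functions $H_{a,j}:\mathbb F_m\to[N_1]$ for $a\in[q]$ and $j\in[N_2]$. Apply the linear map
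$$e_{a,b}\mapsto N_2^{-1/2}\sum_je_{a,j,H_{a,j}(b)} .$$
For all signs $s,s'$, the error on $(z_{P,s},z_{Q,s'})$ is at most $X_{PQ}/(qN_2)$. Here $X_{PQ}$ counts the pairs $(a,j)$ with $P(a)\ne Q(a)$ and $H_{a,j}(P(a))=H_{a,j}(Q(a))$.

The count $X_{PQ}$ is a sum of independent indicators with total mean at most $\varepsilon qN_2/6$. Chernoff's bound gives
$$\Pr(X_{PQ}\ge\varepsilon qN_2)\le2^{-\varepsilon qN_2}\le\tfrac12m^{-2p}.$$
There are $m^{2p}$ pairs $(P,Q)$, so some choice of the functions works for all of them. The rank is at most $qN_1N_2\le C(q/\varepsilon+p^3/\varepsilon^2)$.

The four blocks form a symmetric matrix whose rank is at most the sum of their ranks. Its spectral decomposition is the required IPDS model. ∎

### B.2 Proof of Proposition 3.2

We first choose coordinates in which the negative part of the model is uniformly small.

**Lemma B.1.** Let $A$ be a symmetric matrix of rank at most $L$ with at most $k$ negative eigenvalues. Suppose that $A$ is entrywise within $\eta>0$ of a positive semidefinite matrix, and put $\tau=\eta\sqrt{k+1}$. Then $A(x,y)=\langle f(x),Jf(y)\rangle$ for vectors $f(x)$ of dimension at most $L$ and a symmetric matrix $J$ such that:

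- $\|J\|\le1$, and $J$ has at most $k$ negative eigenvalues;
- $\langle f(x),(I-J)f(x)\rangle\le2\tau$ for all $x$.

*Proof.* Write $A(x,y)=f_0(x)^\top J_0f_0(y)$, where the $f_0(x)$ span $\mathbb R^{\operatorname{rank}A}$ and $J_0$ has at most $k$ negative eigenvalues. Call $N$ *admissible* if $N\succeq0$ and $J_0+N\succeq0$. The admissible matrices form a convex set.

Let $\lambda$ be a probability vector with positive entries, and put $S=\sum_x\lambda_xf_0(x)f_0(x)^\top$. The matrix $S^{1/2}J_0S^{1/2}$ has the same nonzero eigenvalues as $(\sqrt{\lambda_x\lambda_y}A(x,y))_{x,y}$. The latter is within Frobenius distance $\eta$ of a positive semidefinite matrix. Hence the negative part $T\succeq0$ of $S^{1/2}J_0S^{1/2}$ has $\|T\|_F\le\eta$ and rank at most $k$. The matrix $N=S^{-1/2}TS^{-1/2}$ is admissible, and
$$\sum_x\lambda_xf_0(x)^\top Nf_0(x)=\operatorname{tr}T\le\eta\sqrt k<\tau .\tag{3}$$

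We claim that some admissible $N$ has $f_0(x)^\top Nf_0(x)<\tau$ for every $x$. Otherwise, separation of convex sets gives a probability vector $\lambda$ for which the left side of (3) is at least $\tau$ for all admissible $N$. Mix $\lambda$ with the uniform distribution, giving the latter weight $\delta$. The new vector has positive entries, and the sum is still at least $(1-\delta)\tau$. For small $\delta$, this contradicts (3).

After adding a small multiple of $I$, we may assume $N\succ0$. Then $E=J_0+2N$ is positive definite and $-E\preceq J_0\preceq E$. Take $f=E^{1/2}f_0$ and $J=E^{-1/2}J_0E^{-1/2}$. ∎

**Step 0: normalization.** Let $\hat h$ be the given model. The node set is symmetric under $x\mapsto-x$, so we can define
$$A(x,y)=\tfrac14\bigl(\hat h(x,y)-\hat h(-x,y)-\hat h(x,-y)+\hat h(-x,-y)\bigr).$$
The biases cancel, and $A$ is the IPDS model formed from the odd parts of $f_\pm$. It is still within $\eta$ of $h$.

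Apply Lemma B.1. The Gram matrix of $f$ is the sum of $A$ and a positive semidefinite matrix with diagonal at most $2\tau$. Therefore
$$|\langle f(x),f(y)\rangle-\langle x,y\rangle|\le3\tau,\qquad|f(x)|^2\le2 .\tag{4}$$

We use $L$ only as an upper bound on the dimension, so we replace it by $\max\{L,q\}$. We may also assume $L\le\varepsilon^{-4}$, since otherwise the conclusion is immediate. Thus $\log(2L)\le Cp$ and $q^{1/p}\le4$.

For a standard Gaussian $\gamma\in\mathbb R^q$, define
$$g_\omega=f(e_\omega),\qquad F_P(\gamma)=f(z_{P,\operatorname{sign}\gamma}),\qquad\ell_{P,a}=\sqrt q\,\mathbb E[\gamma_aF_P(\gamma)] .$$
Bessel's inequality and the accuracy of $A$ on word–document pairs give
$$\frac1q\sum_a|\ell_{P,a}|^2\le2,\qquad\langle\ell_{P,a},Jg_{a,P(a)}\rangle\ge\sqrt{2/\pi}\,(1-\eta\sqrt q)\ge\frac13 .\tag{5}$$
From now on, $P$ and $Q$ are independent uniformly random polynomials of degree less than $p$.

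**Step 1: a matrix of small nuclear norm.** Let $B=(\langle\ell_{P,a},J\ell_{Q,b}\rangle)_{a,b\in[q]}$. We show that
$$(\mathbb E\|B\|_*^2)^{1/2}\le6pq\eta .\tag{6}$$

Fix $P,Q$, and let $\kappa$ be the fraction of $a\in[q]$ with $P(a)=Q(a)$. Choose an orthogonal matrix $U$ with $\sum_{a,b}U_{ab}B_{ab}=\|B\|_*$. For standard Gaussian vectors $\gamma,\gamma'$ with cross-covariance $\theta I$, put
$$\varphi(\theta)=\mathbb E\langle F_P(\gamma),JF_Q(U^\top\gamma')\rangle .$$
Every inner product $\langle z_{P,s},z_{Q,s'}\rangle$ has modulus at most $\kappa$. Hence $|\varphi(\theta)|\le\eta+\kappa$ on $[-1,1]$.

Expanding both functions in Hermite polynomials gives $\varphi(\theta)=\sum_jc_j\theta^j$. By Cauchy–Schwarz and (4), $\sum_j|c_j|\le2$. The linear coefficient is
$$c_1=\frac1q\sum_{a,b}U_{ab}B_{ab}=\frac{\|B\|_*}q .$$
On $[-\frac12,\frac12]$, the Taylor polynomial of $\varphi$ of degree $p$ is bounded by $\eta+\kappa+2^{-p}\le2\eta+\kappa$. Bernstein's inequality for the derivative at the center of this interval gives $|c_1|\le2p(2\eta+\kappa)$. Since $\mathbb E\kappa^2\le\mathbb E\kappa=1/m\le\eta^2$, we obtain (6).

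**Step 2: a test matrix correlated with $B$.** Let $a$ be uniform on $[q]$ and independent of $P$. Write $\ell=\ell_{P,a}$ and $g=g_{a,P(a)}$. The pair $(a,P(a))$ is uniform on $\Omega$.

The nonzero eigenvalues of $\mathbb Egg^\top$ are those of the Gram matrix of $(g_\omega)$ divided by $|\Omega|$. This matrix is the sum of $(A(e_\omega,e_{\omega'}))/|\Omega|$ and a positive semidefinite matrix of trace at most $2\tau$. The first summand has Frobenius norm at most $(\eta^2+4/m)^{1/2}\le\sqrt2\,\eta$. So the $k$ largest eigenvalues of $\mathbb Egg^\top$ sum to at most $\sqrt{2k}\,\eta+2\tau\le4\tau$.

Split $J=J_+-J_-$ into its positive and negative parts. Let $\Pi$ be the orthogonal projection onto the kernel of $J_-\,\mathbb E\ell g^\top$. This kernel has codimension at most $k$, so $\mathbb E|g-\Pi g|^2\le4\tau$. By (5) and $\tau\le1/2000$,
$$\mathbb E\langle J\ell,\Pi g\rangle\ge\tfrac13-\sqrt{8\tau}\ge\tfrac14 .\tag{7}$$

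Put $S=I+L\,\mathbb E[\Pi g(\Pi g)^\top]$ and $v_\omega=S^{-1/2}\Pi g_\omega$, and write $v=v_{a,P(a)}$. Then
$$\operatorname{tr}S\le3L,\qquad|v_\omega|^2\le2,\qquad\mathbb Evv^\top\preceq I/L .\tag{8}$$
Our test matrix is
$$W=\bigl(\langle v_{a,P(a)},v_{b,Q(b)}\rangle\bigr)_{a,b\in[q]} .$$

Let $M=\mathbb E\ell v^\top$. The choice of $\Pi$ gives $J_-M=0$. Using the independence of $P$ and $Q$, and then $J_+\succeq J_+^2$, we get
$$\mathbb E\langle B,W\rangle_F=q^2\operatorname{tr}(M^\top JM)\ge q^2\|JM\|_F^2 .$$
By (7), $\langle JM,S^{1/2}\rangle_F\ge1/4$. As in the bound of Welch (1974), Cauchy–Schwarz and (8) now give
$$\mathbb E\langle B,W\rangle_F\ge\frac{q^2}{48L}.\tag{9}$$

**Step 3: the test matrix has small operator norm.** The map $S^{-1/2}\Pi$ is a contraction, and so is its $p$-th tensor power. For independent uniform $\omega,\omega'\in\Omega$, (4) therefore gives
$$\mathbb E\langle v_\omega,v_{\omega'}\rangle^p=|\mathbb Ev^{\otimes p}|^2\le|\mathbb Eg^{\otimes p}|^2=\mathbb E\langle g_\omega,g_{\omega'}\rangle^p\le(3\tau)^p+\frac{2^p}m\le2(3\tau)^p.\tag{10}$$

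Let $\xi_a$ and $\zeta_b$, for $a,b\in[q]$, be fully independent vectors distributed as $v_{a,P(a)}$ and $v_{b,Q(b)}$. Put $\widetilde W_{ab}=\langle\xi_a,\zeta_b\rangle$. Any $p$ values of $P$ at distinct points are independent. Each term of $\operatorname{tr}(W^\top W)^{p/2}$ involves at most $p/2$ values of each polynomial. Hence
$$\mathbb E\|W\|^p\le\mathbb E\operatorname{tr}(W^\top W)^{p/2}=\mathbb E\operatorname{tr}(\widetilde W^\top\widetilde W)^{p/2}\le q\,\mathbb E\|\widetilde W\|^p.\tag{11}$$

For a nonnegative random variable $Y$, write $[Y]=(\mathbb EY^{p/2})^{2/p}$. By (10), $\mathbb E\sum_{a,b}\widetilde W_{ab}^p\le2q^2(3\tau)^p$, so $[\max_{a,b}\widetilde W_{ab}^2]\le C\tau^2$. By (8),
$$\sum_a\mathbb E\xi_a\xi_a^\top=\sum_b\mathbb E\zeta_b\zeta_b^\top\preceq(q/L)I .$$

Let $Z$ be the matrix with columns $\zeta_b$. The $a$-th row of $\widetilde W$ is $y_a=Z^\top\xi_a$. We apply (F3) three times with $s=p/2$.

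- For $ZZ^\top=\sum_b\zeta_b\zeta_b^\top$, it gives $[\|Z\|^2]\le2q/L+Cp\le Cp$.
- For $|y_a|^2=\sum_b\widetilde W_{ab}^2$, conditionally on $\xi_a$, it gives $[|y_a|^2]\le4q/L+Cp\tau^2$. Taking the maximum over $a$ costs a factor of at most $q^{2/p}\le16$.
- For $\widetilde W^\top\widetilde W=\sum_ay_ay_a^\top$, conditionally on $Z$, it gives
$$[\|\widetilde W\|^2]\le\frac{2q}L[\|Z\|^2]+Cp\,[\max_a|y_a|^2]\le C\Bigl(\frac{pq}L+p^2\tau^2\Bigr).$$

Together with (11), this proves
$$\mathbb E\|W\|^2\le C(pq/L+p^2\tau^2).\tag{12}$$

**Step 4: conclusion.** We have $\langle B,W\rangle_F\le\|B\|_*\|W\|$. Combining (6), (9) and (12) by Cauchy–Schwarz gives
$$\frac qL\le Cp\eta\Bigl(\sqrt{\frac{pq}L}+p\tau\Bigr).$$
Hence $q/L\le C(p^3\eta^2+p^2\eta\tau)\le Cp^3\eta^2\sqrt{k+1}$. ∎

### B.3 Proof of Theorem 3.1

Put $\mu=\min\{\sqrt K,\log n\}$ and
$$\Gamma=\frac{\mu}{t^2\sqrt{k+1}\,\log^6K}.$$
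Let $C_0\ge1$ be a large constant, chosen last.

Suppose first that $\Gamma\le C_0$. Take the $K+1$ unit vertices of a regular simplex in $\mathbb R^K$. Their similarity has an exact IPS model of dimension $K$, and its centered matrix (1) has rank $K$. For small enough $\varepsilon$, every model with error at most $t\varepsilon$ has dimension at least $K$. This is at least $K(1+\Gamma)/(1+C_0)$.

Now suppose that $\Gamma>C_0$. Then $K$ is large and $\log n\ge C_0\log^6K$. Use Example 3.1 with
$$q=\lfloor\mu\rfloor,\qquad\varepsilon=C_1K^{-1/2}\log^{3/2}K,\qquad\eta=t\varepsilon ,$$
where $C_1\ge1$ is a constant. The inequalities $\Gamma>C_0$, $t\ge1$ and $\mu\le\sqrt K$ give
$$\eta\sqrt q\le\frac{C_1}{\sqrt{C_0}\,\log^{3/2}K},\qquad\eta\sqrt{k+1}\le\frac{C_1}{C_0\log^{9/2}K}.$$
So the hypotheses of Example 3.1 and Proposition 3.2 hold once $C_0$ is large in terms of $C_1$.

We have $p\le C\log K$. The logarithm of the number of nodes is therefore at most $q\log2+C\log^3K\le\log n$. Fix $C_1$ so large that the dimension in Proposition 3.1 is at most $K$. This proves part 1.

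Proposition 3.2 gives $\max\{L,q\}\ge c_1K\Gamma$, where $c_1>0$ depends only on $C_1$. If $C_0>1/c_1$, the right side exceeds $K\ge q$. Hence $L\ge c_1K\Gamma\ge c_1K(1+\Gamma)/2$. ∎

## C Proofs for the upper bound

In this section $(v_x)_{x\in\mathcal X}$ is a finite family of Euclidean vectors. The matrix $A$ need not be symmetric.

### C.1 Reducing the radius

The following argument is the maximal-volume method of Goreinov and Tyrtyshnikov (2001), in the trace form of de Hoog and Hegland (2023) and Ullrich (2026, Theorem 7).

**Lemma C.1.** Suppose that $\operatorname{rank}A\le K$ and $|\langle v_x,v_y\rangle-A(x,y)|\le1$ for all $x,y$. Then some subspace $V$ of dimension at most $2K-1$ satisfies $\operatorname{dist}(v_x,V)^2\le4\sqrt K$ for all $x$.

*Proof.* We may assume that the vectors span at least $2K$ dimensions. Choose $2K-1$ of them with maximal Gram determinant, and let $V$ be their span. For $v_x\notin V$, let $G$ be the Gram matrix of the chosen vectors together with $v_x$.

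By Cramer's rule and maximality, every diagonal entry of $G^{-1}$ is at most $\operatorname{dist}(v_x,V)^{-2}$. By the Eckart–Young theorem, the squares of the $K$ smallest eigenvalues of $G$ sum to at most $(2K)^2$. Their mean is then at most $2\sqrt K$, so their reciprocals sum to at least $\sqrt K/2$. Thus
$$\sqrt K/2\le\operatorname{tr}G^{-1}\le2K\operatorname{dist}(v_x,V)^{-2}.\qquad∎$$

### C.2 Reducing the Gaussian width

The next lemma combines Maurey's sampling method with a dyadic telescoping of the kind used for quasi-linear maps (Enflo et al., 1975).

**Lemma C.2.** Let $Y=-Y$ be a finite set of radius at most $r$. Let $\mathcal N\supseteq Y$ be a finite set such that every point of $\operatorname{conv}Y$ is within $\rho$ of $\mathcal N$. Then
$$w\bigl(\{z\in\operatorname{conv}Y:|z|\le\rho\}\bigr)\le C\rho\log(2+r/\rho)\sqrt{\log(2|\mathcal N|)} .$$

*Proof.* Let $\pi(z)$ be a point of $\mathcal N$ nearest to $z$. Consider all elements of $\mathcal N$ and all vectors $(n_1+n_2)/2-n_3$ with $n_i\in\mathcal N$. Normalize the nonzero ones to obtain a set $\mathcal D$ of at most $2|\mathcal N|^3$ unit vectors. Put $Z(\gamma)=\max_{d\in\mathcal D}|\langle\gamma,d\rangle|$.

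Fix $\gamma$, and fix $z\in\operatorname{conv}Y$ with $|z|\le\rho$. Draw independent samples from a distribution on $Y$ with mean $z$. Let $z_j$ be the average of the first $2^j$ samples, and let $z_j'$ be the average of the next $2^j$. Since $z_{j+1}=(z_j+z_j')/2$, the vector
$$\tfrac12\bigl(\pi(z_j)+\pi(z_j')\bigr)-\pi(z_{j+1})$$
has length at most $2\rho$. If it is nonzero, its direction lies in $\mathcal D$. Taking expectations over the samples gives
$$|\langle\gamma,\mathbb E\pi(z_j)-\mathbb E\pi(z_{j+1})\rangle|\le2\rho Z(\gamma).$$

Since $Y\subseteq\mathcal N$, we have $\mathbb E\pi(z_0)=z$. For $j_*=\lceil2\log_2(2+r/\rho)\rceil$,
$$\mathbb E|\pi(z_{j_*})|\le\rho+|z|+r2^{-j_*/2}\le3\rho ,$$
so $|\langle\gamma,\mathbb E\pi(z_{j_*})\rangle|\le3\rho Z(\gamma)$. Summing over $j<j_*$ yields
$$|\langle\gamma,z\rangle|\le(2j_*+3)\rho Z(\gamma).$$
The right side does not depend on $z$, and $\mathbb EZ^2\le C\log(2|\mathcal N|)$. ∎

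Linearization by (F2), a standard device for Gaussian processes (see Pisier, 1989, Chapter 9), turns this into a bound for a projection of the whole family.

**Lemma C.3.** Let $v_x\in\mathbb R^d$ satisfy $|v_x|\le r$. Suppose that $\operatorname{rank}A\le k$ and $|\langle v_x,v_y\rangle-A(x,y)|\le2$ for all $x,y$. Then there is an orthogonal projection $\Pi$ with $\dim\ker\Pi\le k$ and
$$w(\{\Pi v_x\})\le C\log(2d+2k)\,\log(2+r)\,\sqrt{\log(2|\mathcal X|)+k\log(2+r)} .$$

*Proof.* Put $\Phi\nu=\sum_x\nu_xv_x$. For every $\nu\in\mathbb R^{\mathcal X}$,
$$|\Phi\nu|^2\le\|\nu\|_1\|A\nu\|_\infty+2\|\nu\|_1^2 .\tag{13}$$

The set $\{A\nu:\|\nu\|_1\le1\}$ lies in a space of dimension at most $k$, and its radius in the maximum norm is at most $r^2+2$. It therefore contains a 1-net $\{A\nu_i\}$ with $\|\nu_i\|_1\le1$ and at most $(5+2r^2)^k$ points. If $\|\nu\|_1\le1$ and $\|A\nu-A\nu_i\|_\infty\le1$, then (13) gives $|\Phi\nu-\Phi\nu_i|^2\le10$.

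Thus Lemma C.2 applies with $Y=\{\pm v_x\}$, $\mathcal N=Y\cup\{\Phi\nu_i\}$ and $\rho=4$. Denote its bound by $w_0$.

Let $E=(\ker A)^\perp\subseteq\mathbb R^{\mathcal X}$, which has dimension at most $k$. By duality,
$$\min_{e\in E}\|\Phi^\top\gamma-e\|_\infty=\max\{\langle\gamma,\Phi\nu\rangle:\nu\in\ker A,\ \|\nu\|_1\le1\}.$$
Each $\Phi\nu$ on the right lies in $\operatorname{conv}Y$ and, by (13), has length at most $\sqrt2$. Let $e(\gamma)$ be the minimizer of least Euclidean norm, which is a Borel function of $\gamma$. Then $F(\gamma)=\Phi^\top\gamma-e(\gamma)$ satisfies $(\mathbb E\|F\|_\infty^2)^{1/2}\le w_0$.

The values of $F$ lie in a space of dimension at most $d+k$. Its linear part is $\Phi^\top\gamma-\Lambda\gamma$ for a linear map $\Lambda:\mathbb R^d\to E$. By (F2),
$$(\mathbb E\|\Phi^\top\gamma-\Lambda\gamma\|_\infty^2)^{1/2}\le C\log(2d+2k)\,w_0 .$$

Let $\Pi$ be the orthogonal projection onto $\ker\Lambda$. Then $\dim\ker\Pi\le k$, and
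$$\mathbb E[\Phi^\top\gamma-\Lambda\gamma\mid\Pi\gamma]=\Phi^\top\Pi\gamma=(\langle\gamma,\Pi v_x\rangle)_{x}.$$
Jensen's inequality completes the proof. ∎

### C.3 Proof of Theorem 4.1

Center by (1) and rescale so that $4\varepsilon=1$. Then $h^0(x,y)=\langle v_x,v_y\rangle$ is within 1 of a matrix $A$ of rank at most $K$. It suffices to find an IPS model of $h^0$ with error at most $t'=t/4$, because the biases restore $h$.

By Lemma C.1, write $v_x=v_x^{(1)}+v_x'$, where $v_x^{(1)}\in V$, $v_x'\perp V$ and $|v_x'|^2\le4\sqrt K$. We keep $v_x^{(1)}$ exactly, which uses at most $2K-1$ coordinates.

*Part 1.* Apply (F1) to $\{v_x'\}$ with $\delta=t'$. Here $r^2\le4\sqrt K$ and $w^2\le C\sqrt K\log(2n)$, which gives the stated dimension.

*Part 2.* Now $t'\ge3$. Put
$$A'(x,y)=A(x,y)-\langle v_x^{(1)},v_y^{(1)}\rangle .$$
This matrix has rank at most $3K$ and is within 1 of the Gram matrix of $(v_x')$. Its entries have modulus at most $5\sqrt K$. We proceed in four steps.

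**(i) Merge nodes.** Attach to each $x$ its row and its column of $A'$. These pairs lie in a space of dimension at most $6K$. A maximal $\frac14$-separated subfamily in the maximum norm gives a set $\mathcal X_1\subseteq\mathcal X$ with $|\mathcal X_1|\le(1+40\sqrt K)^{6K}$. It also gives a map $x\mapsto\bar x\in\mathcal X_1$ with $|A'(x,y)-A'(\bar x,\bar y)|\le\frac12$. Hence
$$|\langle v_x',v_y'\rangle-\langle v_{\bar x}',v_{\bar y}'\rangle|\le\tfrac52 .$$

**(ii) Pass to polynomial dimension.** Apply (F1) to $\{v_x':x\in\mathcal X_1\}$ with $\delta=\frac14$. The images $v_x''$ lie in dimension $d\le CK^2\log K$ and satisfy $|v_x''|^2\le5\sqrt K$. Their Gram matrix is within $\frac54$ of $A'$ on $\mathcal X_1$.

**(iii) Reduce the width.** Apply Lemma C.3 to $(v_x'')_{x\in\mathcal X_1}$ with $k=3K$. It gives a projection $\Pi$ with
$$w(\{\Pi v_x''\})^2\le CK\log^5K .$$
We keep $(I-\Pi)v_x''$ exactly, which uses at most $3K$ coordinates.

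**(iv) Project the remainder.** Apply (F1) to $\{\Pi v_x''\}$ with $\delta=t'-\frac{11}4\ge t'/12$. This gives a linear map $G$ into dimension at most $1+CK^{3/2}\log^5K/t^2$.

Finally, define
$$f(x)=\bigl(v_x^{(1)},\ (I-\Pi)v_{\bar x}'',\ G\Pi v_{\bar x}''\bigr).$$
Its error is at most $\frac52+\frac14+(t'-\frac{11}4)=t'$, and its dimension satisfies (2). ∎

## D Proof of Corollary 5.1

*Part 1.* By uniform continuity, there are points $x_1,\dots,x_N$ of the cube and a continuous partition of unity $(\chi_i)$ such that
$$|h(x,y)-h(x_i,x_j)|\le\varepsilon/2\quad\text{whenever }\chi_i(x)\chi_j(y)>0 .$$
Apply part 2 of Theorem 4.1 to these points with $t-1$ in place of $t$. This gives vectors $f_i$ and biases $u_i$. Put $f=\sum_i\chi_if_i$ and $u=\sum_i\chi_iu_i$. Then
$$\langle f(x),f(y)\rangle+u(x)+u(y)=\sum_{i,j}\chi_i(x)\chi_j(y)\bigl(\langle f_i,f_j\rangle+u_i+u_j\bigr),$$
so the error is at most $(t-\frac12)\varepsilon$.

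One-hidden-layer ReLU networks are uniformly dense in the continuous functions on a cube (Leshno et al., 1993). We can therefore replace $f$ and $u$ by such networks at a further cost of at most $\varepsilon/2$.

*Part 2.* Take the vectors $x_1,\dots,x_N$ from Theorem 3.1, with $k=0$ and $n$ so large that $\log n\ge\sqrt K$. Let $f_*$ be the piecewise linear map on $[1,N]$ with $f_*(i)=x_i$, and put $h(s,s')=\langle f_*(s),f_*(s')\rangle$.

Interpolate the features of the IPDS model in the same way. Continuous piecewise linear functions of one variable are ReLU networks, and bilinearity keeps the error at most $\varepsilon$. Any SIPS model of $h$ restricts to a model on $\{1,\dots,N\}$, where Theorem 3.1 applies. ∎
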